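# Hidden Slack: Optimal Worst-Case Error for Counts under $w$-Event Privacy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

$w$-event privacy protects what a user does in any $w$ consecutive timestamps of an infinite stream. The standard way to achieve it is the sliding window theorem of Kellaris, Papadopoulos, Xiao and Papadias, which composes independently randomized sub mechanisms whose budgets sum to at most $\epsilon$ per window. We strengthen this theorem by letting the sub mechanisms share hidden random *slack*. We then study the worst-case mean absolute error of publishing $d$ unbounded counts per timestamp under pure $w$-event privacy. The original theorem cannot give error below $w/\epsilon-1/2$, even with adaptive budgets. For sufficiently large $w$, $d\le w^{0.49}$ and $0<\epsilon\le1$, we prove that the optimum over all mechanisms is
$$\frac1\epsilon\left(\frac{d}{d+1}\,w+\Theta\!\left((w/d^2)^{1/3}\ln w\right)\right),$$
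with absolute constants. A real-time mechanism built on the new theorem attains both terms. The second term is caused by the sliding of the window.

## 1. INTRODUCTION

Traffic services, hospitals and social networks publish fresh counts every few minutes, with no planned end date. A run of such counts can reveal a person's route or hospital stay. Kellaris et al. [13] introduced $w$-event privacy to protect any such run of at most $w$ timestamps.

Their main theorem reduces this goal to budget allocation. Each timestamp runs its own differentially private sub mechanism, and the budgets in each window must sum to at most $\epsilon$. The simplest allocation, Uniform, has mean absolute error (MAE) $w/\epsilon$. Adaptive allocations do better on streams that change slowly, yet simple baselines remain competitive in experiments [18].

**The problem.** We ask whether budget allocation is the best way to obtain $w$-event privacy, and what it costs to protect *sliding* windows rather than fixed ones. Bounds that hide constant factors answer neither question.

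**Contributions.** We first prove a sliding window theorem (Theorem 2) that contains the theorem of [13]. A sub mechanism no longer has to hide a change in the data by itself. It may explain the change by a unit increase of a secret slack variable, and the slack of a whole window is increased at a small shared cost.

We next give two instantiations. *Tree Slack* (TS) replaces the Laplace publications of adaptive schemes such as those of [13]. *Shared Radius* (SR) attains the error displayed in the abstract at every timestamp of every stream (Theorem 6). For a single count and large $w$, this is about half of what the original theorem can achieve (Theorem 3).

Finally, we prove lower bounds for all mechanisms, including data-dependent and offline ones. The leading term is necessary, up to an additive $3/2$, for all parameters (Theorem 7). The second term, including its logarithm and its dependence on $d$, is necessary for large $w$, $d\le w^{0.49}$ and $\epsilon\le1$ (Theorem 8).

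Our optimality results concern pure privacy and worst-case streams with unbounded counts. When $d$ is large the gain over Uniform is small, and the lower bound shows that this is unavoidable.

## 2. BACKGROUND

Section 2.1 reviews the tools we use from differential privacy. Section 2.2 covers streams.

### 2.1 Differential Privacy

Two databases are *neighboring* if they differ by the presence of one row. A mechanism $\mathcal M$ is $\epsilon$-*differentially private* if $\Pr[\mathcal M(D)\in O]\le e^\epsilon\Pr[\mathcal M(D')\in O]$ for all neighboring $D,D'$ and all measurable $O$. A query of $L_1$ sensitivity 1 becomes private when Laplace noise $Lap(1/\epsilon)$ is added to each coordinate [6].

The $K$-norm mechanism of Hardt and Talwar [10] instead adds a uniform point of the sensitivity body, scaled by a Gamma-distributed radius. Steinke and Ullman [19] use it with the cube. Our slack generalizes this hidden radius. Privacy proofs that shift one hidden variable shared by many queries also underlie the sparse vector technique [8] and private selection [4]. Adaptively chosen budgets are studied in [17], and output-dependent ones in [15].

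### 2.2 Differential Privacy on Streams

A stream prefix is a tuple $S_T=(D_1,\dots,D_T)$ of databases. A *window* is a set of at most $w$ consecutive timestamps.

DEFINITION 1. [13] *Two prefixes are $w$-neighboring if they agree outside some window, and their databases are equal or neighboring at each timestamp inside it. A mechanism is **$w$-event $\epsilon$-private** if $\Pr[\mathcal M(S_T)\in O]\le e^\epsilon\Pr[\mathcal M(S'_T)\in O]$ for all $T$, all $w$-neighboring $S_T,S'_T$ and all measurable $O$.*

THEOREM 1. [13, Theorem 3] *Let $\mathcal M$ run an $\epsilon_i$-differentially private sub mechanism on each $D_i$, with independent randomness. If $\sum_{i\in I}\epsilon_i\le\epsilon$ for every window $I$, then $\mathcal M$ is $w$-event $\epsilon$-private.*

The BD and BA schemes of [13] choose the budgets using a private dissimilarity test. Later work treats local privacy [16] and personalized requirements [5], and SPAS [14] uses a weighted sparse vector technique. Henzinger et al. [12] give general composition theorems for continual mechanisms, whose components are each private. We are not aware of earlier work that determines even the leading constant of the optimal $w$-event error.

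We borrow two ideas from range and continual counting. Our slack sequences adapt binary tree noise [3, 7] and Haar wavelet noise [20]. Our Lemma 4 follows the randomized tree decoders of Ghazi et al. [9] and Bairaktari et al. [1], and the probes and telescoping potential of Harrison and Leeman [11]. The last two works prove tight bounds for continual counting in maximum or squared error. We need a version for mean absolute error and small shifts, which we prove in full.

## 3. PROBLEM DEFINITION

We fix the error measure, present the new methodology, and examine what existing techniques achieve.

**Setting and utility goal.** As in [13], each $D_i$ has $d$ binary columns and any number of rows, with at most one 1 per row. The curator publishes an estimate $\mathbf o_i\in\mathbb R^d$ of the vector $\mathbf c_i$ of column counts. If a publication is skipped, $\mathbf o_i$ is the value used in its place.

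Neighboring databases satisfy $\|\mathbf c_i-\mathbf c'_i\|_1\le1$. Conversely, we identify $\mathbf c\in\mathbb Z_{\ge0}^d$ with the database that has $\mathbf c[j]$ rows for event $j$. Count vectors at distance 1 then give neighboring databases. We define
$$\operatorname{err}(\mathcal M)=\liminf_{T\to\infty}\ \sup_{S_T}\ \frac1{dT}\sum_{i=1}^T\mathbb E\|\mathbf o_i-\mathbf c_i\|_1 .$$
We write $x_+=\max(x,0)$, and $\mathbf 1_I$ for the indicator vector of $I$.

**A sliding window methodology with slack.** The curator draws a sequence $r=(r_1,r_2,\dots)$ independently of the data and keeps it secret. Its values lie in a subset of $[0,\infty]$ that is closed under adding 1. Sub mechanism $\mathcal M_i$ receives $D_i$, $r_i$ and the earlier outputs, and uses fresh randomness. Let $P_i(\cdot\mid D,r)$ be its output law given the earlier outputs.

The budget $\epsilon_i\ge0$ may be any measurable function of the outputs up to and including timestamp $i$. We also fix a measurable real function $\chi$, the *charge* that sub mechanisms pass to the slack.

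DEFINITION 2. *$\mathcal M_i$ is **$(\epsilon_i,\chi)$-slack private** if, for all earlier outputs, all slack values $r$ and all equal or neighboring $D,D'$, we have the inequality of measures*
$$P_i(do\mid D,r)\le e^{\epsilon_i+\chi(r)}\,P_i(do\mid D',r+1).$$

DEFINITION 3. *The sequence $r$ is **$(\epsilon_0,\chi)$-shiftable** if, for every window $I$ and every measurable $g\ge0$,*
$$\mathbb E\Big[g(r+\mathbf 1_I)\,e^{\sum_{i\in I}\chi(r_i)}\Big]\le e^{\epsilon_0}\,\mathbb E\,g(r).$$

THEOREM 2. *Let $r$ be $(\epsilon_0,\chi)$-shiftable and let every $\mathcal M_i$ be $(\epsilon_i,\chi)$-slack private. If $\epsilon_0+\sum_{i\in I}\epsilon_i\le\epsilon$ for every window $I$ and every transcript, then the composed mechanism is $w$-event $\epsilon$-private.*

PROOF. Let $S_T,S'_T$ be $w$-neighboring with window $I$. Let $P_r,P'_r$ be the laws of their transcripts given $r$. We compare $P_r$ with $P'_{r+\mathbf 1_I}$. Outside $I$, the two runs use the same conditional laws. Inside $I$, Definition 2 applies. Multiplying over the timestamps gives
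$$P_r(O)\le e^{\epsilon-\epsilon_0}\,e^{\sum_{i\in I}\chi(r_i)}\,P'_{r+\mathbf 1_I}(O).$$
Take expectations and apply Definition 3 with $g(r)=P'_r(O)$. □

Theorem 1 is the special case with slack range $\{\infty\}$, $\chi=0$ and $\epsilon_0=0$.

**Benchmark methods.** We first bound what Theorem 1 can achieve. Call a mechanism *budgeted* if its transcript $o$ has a density $p(o\mid S_T)$, and there are measurable $\epsilon_i(o)\ge0$ such that (i) they sum to at most $\epsilon$ in each window, and (ii) replacing $D_i$ alone by a neighbor changes the density by a factor of at most $e^{\epsilon_i(o)}$. This covers every mechanism of Theorem 1. It also covers BD and BA, once their noisy dissimilarities are added to the transcript.

THEOREM 3. *Every budgeted mechanism has $\operatorname{err}(\mathcal M)\ge w/\epsilon-1/2$.*

PROOF. Draw independent integers $K_i[j]$ with $\Pr[K_i[j]=k]\propto e^{-\lambda|k-N|}$, and use the counts $K_i[j]_+$. Condition on $o$ and on all these integers except one, $K=K_i[j]$. Its conditional probabilities satisfy $q(k\pm1)\ge e^{-b}q(k)$, where $b=\epsilon_i(o)+\lambda$.

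Hence, on either side of the estimate $\mathbf o_i[j]$, the distance of $K$ from the estimate stochastically dominates a geometric variable with ratio $e^{-b}$. Its mean is therefore at least $1/(e^b-1)\ge1/b-1/2$. Since $\sum_i\epsilon_i(o)\le\lceil T/w\rceil\epsilon$, convexity bounds the average of these distances from below by
$$\big(\lceil T/w\rceil\epsilon/T+\lambda\big)^{-1}-1/2 .$$
As $N\to\infty$, $\mathbb E|K-K_+|\to0$. Now let $\lambda\to0$ and $T\to\infty$. □

A second benchmark, Block, adapts [10]. From now on, $U_1,U_2,\dots$ are independent uniform points of the unit $L_1$ ball in $\mathbb R^d$, so $\mathbb E\|U_i\|_1=d/(d+1)$. Block cuts time into blocks of length $L$. In each block it draws a Gamma radius $\rho$ with shape $dL+1$ and rate $\epsilon'$, and publishes $\mathbf c_i+\rho U_i$. This is the $K$-norm mechanism for the norm $\max_i\|z_i\|_1$, and its MAE is $(dL+1)/((d+1)\epsilon')$.

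If only fixed disjoint windows needed protection, $L=w$ and $\epsilon'=\epsilon$ would give MAE
$$\frac{dw+1}{(d+1)\epsilon}. \tag{1}$$
Sliding windows require $\epsilon'=\epsilon/(\lceil(w-1)/L\rceil+1)$. For fixed $d$ and the best $L$, Block then has the leading term of (1), but exceeds it by $\Theta(\sqrt w/\epsilon)$.

## 4. PROPOSED METHODS

Section 4.1 describes the common sub mechanism. Sections 4.2 and 4.3 present TS and SR, and Section 4.4 bounds the error of SR.

### 4.1 Main Idea

Publishing $\mathbf c_i+RU_i$ is not differentially private for any fixed $R$. However, the ball of radius $R$ around $\mathbf c_i$ lies inside the ball of radius $R+1$ around any equal or neighboring $\mathbf c'_i$. Therefore
$$\operatorname{Law}(\mathbf c_i+RU_i)\le(1+1/R)^d\,\operatorname{Law}\big(\mathbf c'_i+(R+1)U_i\big). \tag{2}$$
So the radius can serve as slack. It must be random enough to hide a unit shift on any window, and we want it to vary as little as possible.

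### 4.2 Tree Slack (TS)

Consider any scheme that, like BD and BA, runs an $\epsilon_{i,1}$-differentially private test on $D_i$ and then selects a publication budget $\epsilon_{i,2}\ge0$ from the private results so far. Fix $0<\epsilon_0<\epsilon$ and let $h=\lfloor\log_2w\rfloor+1$.

TS assigns an independent exponential variable of mean $2h/\epsilon_0$ to each dyadic interval of length at most $w$. The slack $r_i$ is the sum over the $h$ intervals that contain $i$. If $\epsilon_{i,2}>0$, TS publishes $\mathbf c_i+(d/\epsilon_{i,2}+r_i)U_i$.

THEOREM 4. *If the budgets $\epsilon_{i,1}+\epsilon_{i,2}$ always sum to at most $\epsilon-\epsilon_0$ per window, then TS is $w$-event $\epsilon$-private. Given its budget and slack, a publication has MAE $(d/\epsilon_{i,2}+r_i)/(d+1)$, and $\mathbb E\,r_i=2h^2/\epsilon_0$.*

PROOF. By (2) and $(1+1/R)^d\le e^{d/R}$, each timestamp is $(\epsilon_{i,1}+\epsilon_{i,2},0)$-slack private. A window is a disjoint union of at most $2h$ of the dyadic intervals. Adding 1 to one of their variables gives a density at most $e^{\epsilon_0/(2h)}$ times the original. Thus $r$ is $(\epsilon_0,0)$-shiftable, and Theorem 2 applies. The error formulas follow from the construction. □

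### 4.3 Shared Radius (SR)

In TS, every fluctuation of the slack adds to the error. SR uses fluctuations that sum to zero, so their cost is only quadratic. It has one parameter, a block length $L=2^k\ge2$. Set
$$\Gamma=\sqrt{32Lk^3/d},\qquad a=\frac{\epsilon}{w+\Gamma},\qquad\epsilon_0=a\Gamma .$$
Figure 1 shows the procedure, which runs independently in each block. Lines 1–4 do not read the data, so no publication is delayed.

> 1. Draw $\rho$ from the Gamma law with shape $dL+1$ and rate $aL$.
> 2. For each dyadic sub interval $J$ of the block with $|J|\ge2$, draw $H_J=Lap(k/\epsilon_0)$.
> 3. Set $r_i=\rho+\sum_{J\ni i}\pm H_J$, with sign $+$ if $i$ is in the left half of $J$.
> 4. **Accept** with probability $A=\prod_i(r_i/\rho)_+^d$. **Otherwise** return to Line 1.
> 5. At each timestamp $i$ of the block, **publish** $\mathbf o_i=\mathbf c_i+r_iU_i$.

**Figure 1: Pseudocode of SR on one block**

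The $r_i$ have average $\rho$, so $A\le1$ by the AM–GM inequality.

THEOREM 5. *SR is $w$-event $\epsilon$-private.*

PROOF. Let $\chi(r)=d\ln(1+1/r)-a$ for $r>0$. By (2), each timestamp is $(a,\chi)$-slack private. Also $\epsilon_0+wa=\epsilon$. It remains to check Definition 3.

Line 3 is a linear bijection, under which $H_J=H_J(r)$ is half the difference between the averages of $r$ on the two halves of $J$. On any finite union of blocks, the accepted radii therefore have density
$$p(r)\propto\prod_i r_i^d e^{-ar_i}\cdot\exp\Big(-\frac{\epsilon_0}{k}\sum_J|H_J(r)|\Big),\qquad r>0. \tag{3}$$
For a window $I$, $H_J(\mathbf 1_I)$ vanishes unless an end of $I$ cuts $J$. There are at most $2k$ such $J$, and each has $|H_J(\mathbf 1_I)|\le1/2$. Hence, on the blocks that meet $I$,
$$p(r)\,e^{\sum_{i\in I}\chi(r_i)}\le e^{\epsilon_0}p(r+\mathbf 1_I).$$
Multiply by $g(r+\mathbf 1_I)$ and integrate. Theorem 2 completes the proof. □

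### 4.4 Utility Analysis

THEOREM 6. *SR makes at most two trials per block in expectation. At every timestamp of every stream, its MAE is at most*
$$\frac1\epsilon\Big(\frac{dw}{d+1}+\frac{2w}{dL}+\sqrt{32Lk^3/d}\Big).$$
*For sufficiently large $w$ and $d\le w^{0.49}$, a suitable $L$ makes the last two terms $O((w/d^2)^{1/3}\ln w)$.*

PROOF. Let $\mathbb E$ refer to one trial and $\mathbb E^*$ to the accepted trial. Put $y_i=r_i/\rho-1$, so $\sum_iy_i=0$. In one trial, $r_i-\rho$ is independent of $\rho$, and
$$\mathbb E(r_i-\rho)^2=\frac{2k^3}{\epsilon_0^2}=\frac d{16La^2},\qquad\mathbb E\rho^{-2}=\frac{(aL)^2}{dL(dL-1)}\le\frac{2a^2}{d^2}.$$
Thus $d\sum_i\mathbb Ey_i^2\le1/8$.

We claim that $A\ge1-4d\sum_iy_i^2$. This is trivial if $\sum_iy_i^2>1/4$. Otherwise it follows from $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$. So $\mathbb EA\ge1/2$, which bounds the number of trials.

Given the $H_J$, the accepted $\rho$ has density $f(\rho)\propto e^{-aL\rho}\prod_i(r_i)_+^d$. The function $\rho f(\rho)$ vanishes at both ends of its support, so its derivative integrates to zero. This gives
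$$aL\,\mathbb E^*\rho=1+d\sum_i\mathbb E^*\frac1{1+y_i}=1+dL+d\sum_i\mathbb E^*\frac{y_i^2}{1+y_i}.$$
When $A>0$, the ratio $A/(1+y_i)$ is a product of $dL-1$ positive numbers with sum at most $dL$, so it is at most $e$. The last term above is therefore at most $(e/8)/\mathbb EA<1$. Hence $\mathbb E^*\rho\le(d+2/L)/a$.

Density (3) is invariant under swapping the halves of any $J$, so $\mathbb E^*r_i=\mathbb E^*\rho$ for all $i$. The MAE is
$$\frac{\mathbb E^*r_i}{d+1}\le\frac{(d+2/L)(w+\Gamma)}{(d+1)\epsilon},$$
which implies the stated bound. Finally, take $L$ to be the largest power of two not exceeding $w^{2/3}d^{-1/3}/\ln w$. □

## 5. OPTIMALITY ANALYSIS

We now compare SR with all mechanisms. Section 5.1 reduces any mechanism to a sequence of noise magnitudes. Sections 5.2 and 5.3 prove that the two terms of its error are necessary. Throughout, $\mathcal M$ is $w$-event $\epsilon$-private and $\alpha=\operatorname{err}(\mathcal M)$ is finite. It may read the whole prefix before publishing.

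### 5.1 A Normal Form

Let $s(k)=\binom{k+d-1}{d-1}$ be the number of vectors in $\mathbb Z^d_{\ge0}$ with sum $k$. Let $B(k)=\sum_{j\le k}s(j)$, with $B(-1)=0$. Standard binomial identities give
$$\frac{s(k+1)}{s(k)}=\frac{k+d}{k+1},\qquad\frac{s(k)}{B(k)}=\frac d{k+d},\qquad\frac1{B(k)}\sum_{j\le k}j\,s(j)=\frac{dk}{d+1}. \tag{4}$$
Call a law $P(n)=u(n)\prod_is(n_i)$ on $\mathbb Z_{\ge0}^T$ *regular* if

(a) $u(n)\le e^\epsilon u(n+v)$ for each $v\in\{0,1\}^T$ supported in a window, and

(b) $u$ is nonincreasing in each coordinate.

LEMMA 1. *There is a stationary sequence $n_1,n_2,\dots$ of nonnegative integers such that $\mathbb En_1\le d\alpha$ and every prefix has a regular law.*

PROOF. Fix $T$ for which the worst-case average error $\alpha_T$ is finite.

*Step 1: removing the data.* We average over inputs, in the spirit of [2]. Let $\mathcal V$ consist of the $v\in(\mathbb Z^d)^T$ that are supported in a window and have all $\|v_i\|_1\le1$. Let the counts $C$ be uniform on $\{1,\dots,N\}^{dT}$, and let $p_N$ be the law of $\lfloor\mathcal M(C)\rfloor-C$. For $v\in\mathcal V$, the laws of $C$ and $C-v$ are within total variation $w/N$. Privacy thus gives $p_N(x)\le e^\epsilon(p_N(x+v)+w/N)$.

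The first moments of $p_N$ are bounded, so a subsequence converges to a law $p$ with $p(x)\le e^\epsilon p(x+v)$. Now replace each negative coordinate $x$ by $-x-1$. This maps $\lfloor z\rfloor$ to a number at most $|z|$. We obtain a law $\tilde p$ on $\mathbb Z_{\ge0}^{dT}$ whose expected coordinate sum is at most $dT\alpha_T$. Summing over sign patterns shows that $\tilde p(y)\le e^\epsilon\tilde p(y+v)$ for nonnegative $v\in\mathcal V$.

*Step 2: passing to magnitudes.* Let $n_i=\|y_i\|_1$. Then $u(n)$ is the average of $\tilde p$ over all $y$ with these norms. Suppose $y_i$ is uniform among the vectors with sum $k$, and we increment coordinate $j$ with probability $(y_i[j]+1)/(k+d)$. By (4), the result is uniform among the vectors with sum $k+1$. Applying this coupling at each timestamp with $v_i=1$ proves (a).

*Step 3: rearranging.* View a nonnegative $f$ with $\sum_kf(k)s(k)<\infty$ as a step function, equal to $f(k)$ on $J_k=[B(k-1),B(k))$. Let $f^*$ be its nonincreasing rearrangement, and let $\bar f(k)$ be the average of $f^*$ on $J_k$. The map $f\mapsto\bar f$ is homogeneous and order preserving, and $\bar f$ is nonincreasing. The map preserves $\sum_kf(k)s(k)$ and does not increase $\sum_kkf(k)s(k)$. We claim that
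$$\min\{g(k),g(k+1)\}\ge f(k)\ \ \forall k\quad\Longrightarrow\quad\bar g(k+1)\ge\bar f(k)\ \ \forall k. \tag{5}$$

Take $x\in J_k$, and let $x'$ be its image under the increasing affine map onto $J_{k+1}$. Since $s$ is nondecreasing, $x'\le x+s(k+1)$. If $0<t<f^*(x)$, the finite set $\{f>t\}$ has $s$-weight above $x$, so its maximum $m$ is at least $k$. The set $\{g>t\}$ contains $\{f>t\}\cup\{m+1\}$, and so has weight above $x'$. Hence $g^*(x')\ge f^*(x)$. Averaging over $x$ gives (5).

Apply the map to $u$ along coordinate $i$, for each value of the other coordinates. Their joint law is unchanged, and $\mathbb En_i$ does not increase. To check (a), put $f=u(\cdot,n_{-i})$ and $g=e^\epsilon u(\cdot,n_{-i}+v_{-i})$. Use order preservation if $v_i=0$. If $v_i=1$, use (5), whose hypothesis is (a) for $v$ and for $v$ with its $i$th entry cleared. Order preservation also keeps any monotonicity in other coordinates. One pass over all coordinates thus yields (b).

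*Step 4: stationarity.* Regularity is preserved by restriction to consecutive coordinates, by mixtures and by limits. For fixed $t$, take $t$ consecutive coordinates at a uniformly random offset. Each has mean at most $dT\alpha_T/(T-t+1)$. Let $T\to\infty$ with $\alpha_T\to\alpha$, and pass to a subsequence on which these laws converge for all $t$. The boundary offsets have vanishing weight, so the limits are consistent and stationary. □

### 5.2 The Leading Term

The next inequality is a discrete analogue of the change-of-variables proofs of isoperimetry. It lets the window depend on the noise, which will matter in Section 5.3.

For nondecreasing functions $\phi_i:\mathbb Z_{\ge0}\to[0,1]$, define
$$\kappa_i(k)=1-\phi_i(k)+\phi_i(k+1)\frac{k+d}{k+1}\ \ge1 .$$
Given $n$, let $v_i$ be independent bits with $\Pr[v_i=0]=(1-\phi_i(n_i))/\kappa_i(n_i)$.

LEMMA 2. *Let $n$ have a regular law, and let $W_j$ be finitely many windows. Let $p_j(n)$ be probabilities that sum to 1 and are bounded away from 0. Let $v^j$ equal $v$ on $W_j$ and 0 elsewhere. Then*
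$$\epsilon\ \ge\ \mathbb E\sum_jp_j(n)\sum_{i\in W_j}\ln\kappa_i(n_i)\ +\ \mathbb E\sum_jp_j(n)\ln\frac{p_j(n+v^j)}{p_j(n)}. \tag{6}$$

PROOF. For $b\in\{0,1\}^{W_j}$, let $\pi_j(b\mid m)=\prod_{i\in W_j}\phi_i(m_i)^{b_i}(1-\phi_i(m_i))^{1-b_i}$. The numbers $P(m)p_j(m)\pi_j(b\mid m)$ sum to 1 over $m,j,b$. Keep the terms with $m=n+b$ and $n\ge0$. By (a) and (4),
$$P(n+b)\ge e^{-\epsilon}P(n)\prod_{i\in W_j}\Big(\frac{n_i+d}{n_i+1}\Big)^{b_i}.$$
It follows that
$$e^\epsilon\ge\mathbb E\sum_jp_j(n)\cdot\frac{p_j(n+v^j)}{p_j(n)}\prod_{i\in W_j}\kappa_i(n_i).$$
Jensen's inequality gives (6). □

For the sequence of Lemma 1, set
$$R=\frac{d+1}d(\mathbb En_1+1)\le(d+1)\Big(\alpha+\frac1d\Big),\qquad x_i=\frac{n_i+1}R. \tag{7}$$
Then $\mathbb Ex_i=d/(d+1)$.

THEOREM 7. *For all $w,d\ge1$ and $\epsilon>0$, every $w$-event $\epsilon$-private mechanism has $\operatorname{err}(\mathcal M)\ge\frac{dw}{(d+1)\epsilon}-\frac32$.*

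PROOF. Let $\Phi(x)=1-(1-x)_+^2$ and $\phi_i(k)=\Phi(k/R)$. Writing $x=(k+1)/R$, we have
$$\kappa_i(k)-1=\Phi(x)-\Phi(x-1/R)+\frac{(d-1)\Phi(x)}{Rx}\le\frac{2d}R .$$
Since $\Phi$ is concave,
$$R(\kappa_i(k)-1)\ge\Phi'(x)+(d-1)\frac{\Phi(x)}x\ge2d-(d+1)x+2(x-1)_+ .$$
The last step is an equality for $x\le1$, and uses $1/x\ge2-x$ for $x>1$. Now $\ln(1+y)\ge y/(1+y/2)$ for $y\ge0$, so
$$\mathbb E\ln\kappa_i(n_i)\ge\frac{d+2\,\mathbb E(x_1-1)_+}{R+d}. \tag{8}$$
Lemma 2 with one window of length $w$ yields
$$\epsilon(R+d)\ge dw+2w\,\mathbb E(x_1-1)_+ . \tag{9}$$
By (7), $\alpha\ge\frac{dw}{(d+1)\epsilon}-\frac d{d+1}-\frac1d$. The last two fractions sum to at most $3/2$. □

### 5.3 The Price of Sliding

If (9) is nearly tight, the $x_i$ rarely exceed 1. We show that maxima over short blocks then stay close to 1. The end of a shifted window can be located from these maxima, which makes the second term of (6) large.

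LEMMA 3. *Let $0<\eta\le1/(d+1)$, $1/R\le\eta^2$ and $\mathbb E(x_1-1)_+\le d\eta^2$. Let $\ell=\lceil1/(d\eta)\rceil$ and $X=\max_{i\le\ell}x_i$. Then $\Pr[x_1>1]\le3d\eta$ and $\mathbb E|X-1|\le12\eta$.*

PROOF. By (b) and (4), $\Pr[n_1=k]\le d/(k+d)$. So each value of $x_1$ above 1 has probability at most $d/R$. At most $\eta R+1$ values lie in $(1,1+\eta]$, and Markov's inequality gives $\Pr[x_1>1+\eta]\le d\eta$. This proves the first claim. Also, $\mathbb E(X-1)_+\le\ell d\eta^2\le2\eta$.

Let $q=d/(d+1)$, $Y=\min(1,X)$ and $m_i=\min(1,\max_{j\le\ell,\,j\ne i}x_j)$. If $x_i\le m_i$, then $m_i=Y$. Given this event and the other coordinates, (b) and (4) bound the mean of $x_i$ by $qm_i+1/R$. If $x_i>m_i$, then
$$x_i=Y+(x_i-1)_+\le qY+\frac1{d+1}+(x_i-1)_+.$$
Combining the two cases,
$$q=\mathbb Ex_i\le q\,\mathbb EY+\frac1R+d\eta^2+\frac{\Pr[x_i>m_i]}{d+1}.$$
If $x_i>m_i$, then $x_i>1$ or $x_i$ is the unique maximum. The average of $\Pr[x_i>m_i]$ over $i\le\ell$ is thus at most $3d\eta+1/\ell\le4d\eta$. Hence $q\,\mathbb E(1-Y)\le5\eta$, and $\mathbb E(1-X)_+\le10\eta$. □

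The next lemma constructs the rule that selects the window. We write $[j]=\{1,\dots,j\}$.

LEMMA 4. *Let $h\ge1$ and $N=5^h$. There are a set $\mathcal L\subseteq[N]$ and, for each $y\in\mathbb R^N$, a distribution $(p_j(y))_{j\in\mathcal L}$ with all $p_j(y)\ge3^{-h}$, such that:*

*(i) $|\ln p_j(y)-\ln p_j(y')|\le h^2\|y-y'\|_\infty$.*

*(ii) If $y$ is a stationary random sequence with $\mathbb E|y_1|\le\sqrt h/6000$, and $0<\delta\le1$, then*
$$\mathbb E\sum_jp_j(y)\ln\frac{p_j(y+\delta\mathbf 1_{[j]})}{p_j(y)}\ge\frac{\delta h}{256}.$$

PROOF. We build a binary tree of intervals with root $[N]$. A node $u$ with $|u|>1$ is cut into five equal consecutive parts $u_1,\dots,u_5$, and its children are $u_2$ and $u_4$. Let $\mathcal L$ be the set of leaves. Let $\mu_1,\dots,\mu_5$ be the averages of $y$ on the parts, and define
$$\Delta_u=\mu_1-2\mu_3+\mu_5,\quad b_u=\min(1,\Delta_u^2),\quad V_u=b_u+\frac{V_{u_2}+V_{u_4}}2,\quad G_u=V_{u_2}-V_{u_4},$$
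with $V=0$ at the leaves. Let $\langle\cdot\rangle$ denote clipping to $[-2,2]$. Walk down from the root, moving from $u$ to $u_2$ with probability
$$\frac12+\frac{\langle\Delta_u\rangle-\langle G_u/16\rangle}{64}\in\Big[\frac13,\frac23\Big],$$
and to $u_4$ otherwise. Let $p_j(y)$ be the probability of reaching $j$.

*Proof of (i).* If $\|y-y'\|_\infty=t$, then $\Delta_u$, $b_u$ and $G_u$ change by at most $4t$, $8t$ and $16ht$. Each of the $h$ step probabilities changes by at most $(4+h)t/64$, and its logarithm by at most $ht$.

*The effect of a shift.* Add $\delta\mathbf 1_{[j]}$ to $y$, where $j\in\mathcal L$. Then $\Delta_u$ is unchanged if $j\notin u$, rises by $\delta$ if $j\in u_2$, and falls by $\delta$ if $j\in u_4$. By induction, $V_u$ is unchanged if $j\notin u$ and otherwise changes by at most $4\delta$. So $G_u$ changes by at most $4\delta$.

At a node on the path to $j$ with $|\Delta_u|\le1$, the probability of stepping towards $j$ rises by at least $3\delta/256$. At any other node on the path, $b_u=1$ and this probability falls by at most $\delta/256$. In both cases its logarithm changes by at least $\delta(1-2b_u)/64$. Therefore
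$$\ln\frac{p_j(y+\delta\mathbf 1_{[j]})}{p_j(y)}\ge\frac\delta{64}\Big(h-2\sum_{u\ni j}b_u\Big), \tag{10}$$
where the sum is over internal nodes.

*The cost of the walk.* After one step from $u$, the expected value of $V$ is
$$V_u-b_u+(\langle\Delta_u\rangle-\langle G_u/16\rangle)\,G_u/64 .$$
The last term is nonpositive if $|G_u|\ge32$. Otherwise it is at most $(2|G_u|-G_u^2/16)/64\le1/4$. Summing over the steps gives
$$\sum_jp_j(y)\sum_{u\ni j}b_u\le V_{\rm root}+h/4. \tag{11}$$

*The root value.* Let $F(t)=\sqrt{t^2+h}$. It is convex, and $F''\ge1/(12\sqrt h)$ on $[-2\sqrt h,2\sqrt h]$. So for $|\mu|\le\sqrt h$ and all $t$,
$$F(t)-F(\mu)-F'(\mu)(t-\mu)\ge\frac{\min(1,(t-\mu)^2)}{24\sqrt h}.$$
Let $\mu$ be the average of $y$ on $u$. By Cauchy–Schwarz, $b_u\le6\sum_{i=1}^5\min(1,(\mu_i-\mu)^2)$. Hence
$$b_u\le\frac{|\mu|}{\sqrt h}+720\sqrt h\,\Big(\frac15\sum_{i=1}^5F(\mu_i)-F(\mu)\Big),$$
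where the first term covers the case $|\mu|>\sqrt h$.

Let $F_k$ be the expectation of $F$ at an average of $5^k$ consecutive entries of $y$. By stationarity, a node of length $5^k$ has $\mathbb Eb_u\le\mathbb E|y_1|/\sqrt h+720\sqrt h\,(F_{k-1}-F_k)$. Each level has total weight 1 in $V_{\rm root}$, and $F_0-F_h\le\mathbb E|y_1|$. Thus
$$\mathbb EV_{\rm root}\le721\sqrt h\,\mathbb E|y_1|\le h/8.$$
Together with (10) and (11), this proves (ii). □

THEOREM 8. *There are absolute constants $c>0$ and $w_0$ such that, for $w\ge w_0$, $1\le d\le w^{0.49}$ and $0<\epsilon\le1$, every $w$-event $\epsilon$-private mechanism has*
$$\operatorname{err}(\mathcal M)\ge\frac1\epsilon\Big(\frac{dw}{d+1}+c\,(w/d^2)^{1/3}\ln w\Big).$$

PROOF. Let $c_0\in(0,1]$ be a small absolute constant, and set
$$\eta^2=c_0(dw)^{-2/3}\ln w,\qquad h=\lfloor(\log_5w)/200\rfloor,\qquad N=5^h.$$
Note that $d\eta\le w^{-1/150}\sqrt{\ln w}$. As $w\to\infty$, we have $w\eta^2\to\infty$ and $hNd\eta\to0$, uniformly in the allowed $d$. We assume $\alpha\le(1+\eta^2)\frac{dw}{(d+1)\epsilon}$ and derive a contradiction for large $w$. This proves the theorem with $c=c_0/2$.

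By (7) and $\epsilon\le1$,
$$\epsilon(R+d)\le(1+\eta^2)dw+d+2\le(1+2\eta^2)dw. \tag{12}$$
Then (9) gives $\mathbb E(x_1-1)_+\le d\eta^2$ and $R\ge w-1\ge\eta^{-2}$. So Lemma 3 applies. Let $\ell$ be its block length and let $\Lambda=N\ell$, so that $\Lambda\le2N/(d\eta)\le w$.

*Choice of windows.* Cut $(w,w+\Lambda]$ into $N$ blocks of length $\ell$. Let $X_m$ be the maximum of $x_i$ on block $m$, and put
$$\tau=\frac{72000\,\eta}{\sqrt h},\qquad y_m(n)=\frac{X_m-1}\tau,\qquad\delta=\frac1{R\tau}\le1 .$$
By Lemma 3, $y$ satisfies the hypothesis of Lemma 4(ii). We apply Lemma 2 to the first $w+\Lambda$ timestamps, with windows $W_j=(j\ell,w+j\ell]$ and probabilities $p_j(y(n))$ for $j\in\mathcal L$. Window $W_j$ contains blocks $1,\dots,j$ and misses the other blocks.

On the timestamps $(\Lambda,w]$, which belong to every $W_j$, we use the $\phi_i$ of Theorem 7. On the other $2\Lambda$ timestamps, called *outer*, we use $\phi_i(k)=\min(k/R,1)$.

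*The first term of (6).* At an outer timestamp with $x_i\le1$, we have $\kappa_i(n_i)=1+d/R$, so $\ln\kappa_i(n_i)\ge d/(R+d)$. Each window has $\Lambda$ outer timestamps. The expected total number of outer timestamps with $x_i>1$ is at most $6\Lambda d\eta\le12N$. Using (8) on the common timestamps, the first term is at least
$$\frac{dw-12dN}{R+d}.$$

*The second term of (6).* Let $E$ be the event that $v_i=1$ at the first position of the maximum in every block. At an outer timestamp, $\Pr[v_i=0\mid n]\le(1-x_i)_++1/R$. By Lemma 3, $E$ fails with probability at most $13N\eta$.

On $E$, we have $y(n+v^j)=y(n)+\delta\mathbf 1_{[j]}$ for all $j$. Outside $E$, the two sides differ by at most $\delta$ in each coordinate. By both parts of Lemma 4, the second term is at least
$$\frac{\delta h}{256}-13N\eta h^2\delta\ge\frac{\delta h}{512}.$$

*Conclusion.* Multiply (6) by $R+d$ and use (12). This gives $2dw\eta^2+12dN\ge h/(512\tau)$. Multiplying by $\eta$,
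$$2(c_0\ln w)^{3/2}+12dN\eta\ge\frac{h^{3/2}}{512\cdot72000}.$$
For large $w$ we have $h\ge(\ln w)/400$, while $dN\eta\to0$. The inequality therefore fails if $c_0$ is small enough. □

**Summary.** In the range of Theorem 8, Theorems 6 and 8 show that the optimal error exceeds $\frac{dw}{(d+1)\epsilon}$ by $\Theta((w/d^2)^{1/3}\ln w/\epsilon)$. By (1), fixed disjoint windows would need an excess of at most $1/((d+1)\epsilon)$. For all parameters, Theorem 7 shows that no mechanism improves on the worst case of Uniform by more than $w/((d+1)\epsilon)+3/2$.

## 6. CONCLUSION

We extended the sliding window theorem for $w$-event privacy to sub mechanisms that share hidden slack. For large $w$, $d\le w^{0.49}$ and $\epsilon\le1$, the extension attains the optimal worst-case MAE for unbounded counts, with the exact leading term and the right order of the second term. Budget allocation alone misses even the leading term.

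The second-order comparison is asymptotic and its constants are not optimized, so Block may be preferable to SR for moderate $w$. We ran no experiments, and adaptive schemes can be more accurate than SR on streams that change slowly. The exact constant of the second term, and its order for larger $d$, remain open.
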